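# Soft Voting over Ideal Rebalanced Learners: A Quadratic Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective ensemble is an inexpensive way to obtain many between-class trade-offs in multi-class imbalance problems. A pool of base learners is trained once under different undersampling ratios, and each trade-off is assembled by soft voting. We determine how large this pool must be when the learners are ideal, meaning that each outputs the exact posterior of its resampled distribution, and one choice of class proportions must serve all tasks. Suppose that the importance of each of $l$ classes lies in $[1,R]$, and that the ensemble must predict, at every instance, a class whose weighted likelihood is within a factor $\Lambda$ of the best. One balanced learner achieves $\Lambda=R$. We prove that for all fixed $1<\Lambda<R$, a pool of $\Theta(l^2)$ learners is necessary and sufficient. The lower bound allows arbitrary nonnegative voting weights. If no class may exceed a constant multiple of its balanced share, the pool must be exponentially large. If only the overall weighted accuracy must be within a factor $\Lambda$, the answer for weighted voting drops to $\Theta(l)$.

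*Keywords:* class-imbalanced learning, selective ensemble, multi-objective optimization, lower bound

## 1. Introduction

In a multi-class imbalance problem, the relative importance of the classes is often unknown at training time. He et al. [1] therefore treat the accuracy on each class as a separate objective and offer the decision-maker a set of trade-offs. Their MMSE framework avoids training a model for each trade-off. It trains one pool of base learners under different undersampling ratios, and then searches for subsets to combine by soft voting.

Their theoretical guarantee compares the result of this search with the best subset of the same pool. It leaves open whether the desired trade-off can be assembled from the pool at all. This question limits every possible improvement of the search.

For example, suppose that each of $l$ diseases may turn out to be either of ordinary importance or twice as important. Retraining for every possibility takes exponentially many models. Ignoring the preferences takes one model and loses at most a factor of 2 on each patient. A pool of $l$ learners has $2^l$ subsets, so one might expect a linear pool to recover at least part of this loss. We show that, with ideal learners, guaranteeing even a factor of 1.99 takes $\Omega(l^2)$ of them. The same order suffices for a factor of 1.01.

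Our results concern ideal learners combined by soft voting, class importances in $[1,R]$, and a fixed factor $1<\Lambda<R$. Our contributions are as follows:

- We prove that $\Theta(l^2)$ learners are necessary and sufficient to achieve the factor $\Lambda$ for every preference at every instance of every task. The lower bound persists if the ensemble is chosen after the task is known and may fail on a small constant fraction of each class's target region.
- We show that larger pools do not give small ensembles. From any pool of polynomial size, some preferences need $\Omega(l^2/\log^2 l)$ members to achieve this guarantee.
- We show that the guarantee needs $2^{\Omega(l)}$ learners if every class proportion is $O(1/l)$.
- We prove that $\Theta(l)$ learners are necessary and sufficient for weighted voting to achieve the factor $\Lambda$ in overall weighted accuracy. The construction gives up one class entirely.

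Section 2 reviews related work. Section 3 gives the model and the quadratic construction. Section 4 states and proves the results, and Section 5 concludes.

## 2. Related work

EasyEnsemble [2] combines learners trained on balanced undersamples, and MMSE [1] varies the sampling ratios to diversify the trade-offs. The effect of class proportions on the posterior is classical [3, 4]. It implies that one ideal learner yields every class-weighted Bayes rule if its outputs may be rescaled, as in threshold-moving [5].

Experts trained for different priors are also used in long-tailed recognition [6]. Aimar et al. [7] show that averaging the *logits* of calibrated experts gives the posterior for another prior. Our bounds concern the averaging of *probabilities*, which is the rule in MMSE. In multiple-source adaptation, Mansour et al. [8] showed that convex combinations of good source predictors can perform poorly.

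Our upper bound is an application of pairwise classification. Its key fact, that sums of consistent pairwise probabilities preserve the order of the classes, is due to Hastie and Tibshirani [9]. Tournament reductions [10] are consistent with only linearly many binary classifiers, but they do not combine them by a vote. Daniely et al. [11] use randomly relabeled classes and dimension arguments to prove approximation lower bounds for multi-class reductions. Our linear lower bound is in the same spirit.

The main contribution here is the quadratic lower bound. It covers arbitrary class proportions, including learners trained on all classes at once. We are not aware of an earlier superlinear bound for such pools.

## 3. The proposed approach

### 3.1. Problem description

A *task* consists of class-conditional distributions $P_1,\dots,P_l$, where $l\ge2$, with strictly positive densities $p_1,\dots,p_l$ relative to a common measure. The accuracy of a classifier $h$ on class $y$ is $P_y(h=y)$. A *preference* is a vector $c\in[1,R]^l$, and the corresponding weighted accuracy is

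$$U_c(h)=\sum_y c_yP_y(h=y)=\int c_{h(x)}\,p_{h(x)}(x)\,dx .$$

The classifier $h_c(x)=\arg\max_y c_yp_y(x)$ maximizes $U_c$. It is therefore Pareto-optimal for the per-class accuracies.

**Base learners.** Suppose resampling gives class proportions $w$, where $w_y\ge0$ and $\sum_yw_y=1$. At an instance with likelihood vector $p=(p_1(x),\dots,p_l(x))$, the *ideal learner* outputs the posterior

$$f_{w,y}(p)=\frac{w_yp_y}{\langle w,p\rangle}.$$

We identify this learner with $w$. Retraining with $w$ proportional to $c$ gives exactly $h_c$.

**Ensembles.** A *pool* is a list $w^1,\dots,w^n$ of learners. An *ensemble* is a nonzero vector $\alpha\in[0,\infty)^n$, and its *members* are the learners with $\alpha_t>0$. Its scores and prediction are

$$F_y(p)=\sum_t\alpha_tf_{w^t,y}(p),\qquad H_\alpha(p)=\arg\max_yF_y(p),$$

with ties going to the smallest index. The selective ensembles of [1] are the case $\alpha\in\{0,1\}^n$.

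**Definition 1** (Faithfulness). An ensemble is *$\Lambda$-faithful* to $c$ if, for every $p\in(0,\infty)^l$, its prediction $y=H_\alpha(p)$ satisfies
$$c_yp_y\ge\Lambda^{-1}\max_kc_kp_k.$$
Let $n^*(l,R,\Lambda)$ be the least size of a pool that has a $\Lambda$-faithful ensemble for every $c\in[1,R]^l$.

A task is *$\Lambda$-separated* for $c$ if, at every instance, the largest $c_yp_y$ is more than $\Lambda$ times each of the others. On such a task, a $\Lambda$-faithful ensemble coincides with $h_c$.

The balanced learner predicts $\arg\max_yp_y$, so $n^*(l,R,\Lambda)=1$ for $\Lambda\ge R$. From now on we assume $1<\Lambda<R$.

### 3.2. The pairwise pool

Algorithm 1 trains each learner on just two classes.

> **Algorithm 1.** Let $E=\lfloor\ln R/\ln\Lambda\rfloor$.
>
> 1. For all classes $i<j$ and all integers $e$ with $|e|\le E$, train the learner supported on $\{i,j\}$ with $w_i/w_j=\Lambda^e$.
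> 2. Given $c$, round each $c_y$ down to an integer power $\hat c_y$ of $\Lambda$.
> 3. For each $i<j$, select the learner with $w_i/w_j=\hat c_i/\hat c_j$. Combine the selected learners with equal weights.

## 4. Theoretical analysis

### 4.1. Theoretical results

All learners below are ideal. The constant $\delta>0$ and all implied constants depend only on $R$ and $\Lambda$.

**Proposition 1.** *The ensemble selected by Algorithm 1 is $\Lambda$-faithful to $c$. Hence $n^*(l,R,\Lambda)\le(2E+1)\binom l2$.*

Our main result shows that this order cannot be improved, however close $\Lambda$ is to $R$.

**Proposition 2.** *Let $1<\Lambda<R$. For every pool of $n$ learners, and for all but a fraction $n/(\delta l^2)$ of the preferences $c\in\{1,R\}^l$, there is a finite task, $\Lambda$-separated for $c$, on which every ensemble $\alpha$ has a class $y$ with*

$$P_y\left(H_\alpha\ne y\mid h_c=y\right)\ge\delta. \tag{1}$$

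*Consequently, $n^*(l,R,\Lambda)=\Theta(l^2)$.*

*Proof sketch.* Choose the important classes at random. Outside a few heavily sampled classes, a learner gives about equal mass to important and ordinary classes, so this part of it cannot express the preference. In a small pool, a typical class is heavily sampled together with few other classes. Rescaling the likelihoods of these partners makes the heavy parts respond in the wrong direction. A preliminary step shows that all class scores must be comparably sensitive, so the rescaling has little effect on a typical competitor. □

**Remark 1.** The task depends on the pool and on $c$, but not on $\alpha$. Thus no choice of objectives, validation data or search algorithm avoids (1). Since $h_c$ is the unique maximizer of $U_c$ on this task, no ensemble attains its point on the Pareto front.

MMSE also minimizes the ensemble size. The next result limits what a larger pool can do for this objective. For pools of size $O(l^2)$, Algorithm 1 matches its order.

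**Proposition 3.** *Let $1<\Lambda<R$. For every pool of $n$ learners and at least half of the preferences $c\in\{1,R\}^l$, every ensemble that is $\Lambda$-faithful to $c$ has at least $\delta l^2/\ln^2(2+n/l^2)$ members.*

The samplers used in [1] keep at least as many instances of each class as the smallest class has. Every proportion is then at most $\kappa/l$, where $\kappa$ is the imbalance rate.

**Proposition 4.** *Let $1<\Lambda<R$. If all proportions in a pool of $n$ learners are at most $\kappa/l$, then a task as in Proposition 2 exists for all but a fraction $(n+2)e^{-\delta l/\kappa}$ of the preferences in $\{1,R\}^l$. Hence such a pool needs $n\ge e^{\delta l/\kappa}-2$ to have a $\Lambda$-faithful ensemble for every preference.*

Finally, let $n^*_{\rm avg}(l,R,\Lambda)$ be the least size of a pool such that, for every task and every $c\in[1,R]^l$, some weighted ensemble satisfies $U_c(H_\alpha)\ge U_c(h_c)/\Lambda$.

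**Proposition 5.** *For $1<\Lambda<R$, we have $n^*_{\rm avg}(l,R,\Lambda)=\Theta(l)$.*

**Remark 2.** By Proposition 5, the per-class failure (1) cannot be strengthened to a constant-factor loss in weighted accuracy. The tasks in Proposition 2 are also noisy: their likelihood ratios are bounded, so every classifier has average accuracy $O(1/l)$. Our $\delta$ is very small. The bounds identify growth rates and do not give useful numerical estimates for the datasets in [1].

### 4.2. Proofs

#### 4.2.1. Proof of Proposition 1

*Proof.* Put $q_y=\hat c_yp_y$. The selected ensemble has scores

$$F_y(p)=\sum_{k\ne y}\frac{q_y}{q_y+q_k}=\phi(q_y),\qquad\text{where }\ \phi(x)=\sum_{k=1}^l\frac{x}{x+q_k}-\frac12 .$$

The function $\phi$ is strictly increasing, so the predicted class $y$ maximizes $q_y$. Hence $c_yp_y\ge q_y\ge q_k\ge c_kp_k/\Lambda$ for every $k$. □

#### 4.2.2. Proof of Proposition 2

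*Proof.* Fix the constants

$$\beta=\tfrac18\min\{1,R/\Lambda-1\},\qquad \gamma=1+4\beta,\qquad C=R^2,\qquad K=6C^2/\beta,\qquad M=2K,$$

$$h_0=\lceil2K/\beta\rceil,\qquad \eta=\frac1{8CK},\qquad \rho=\frac1{8CM^4},\qquad \epsilon=\frac{\rho^2}{11}.$$

Note that $1<\gamma<\min\{2,R/\Lambda\}$. For $c\in\{1,R\}^l$, let $S=\{y:c_y=R\}$ and $T=\{y:c_y=1\}$. For a learner $w$ and a set $X$ of classes, write

$$w(X)=\sum_{k\in X}w_k,\qquad v(w)=\sum_kw_k(1-w_k).$$

**Definition 2** (Head). A set $Z$ of classes is a *head* of $w$ for $c$ if $w_k\le1/h_0$ for all $k\notin Z$, and
$$w(S\setminus Z)-w(T\setminus Z)\le\eta\,v(w).$$

The set of all classes is always a head. Let $s(w)$ be the least size of a head. We use two lemmas, which are proved below.

**Lemma 1.** *There is a constant $B$ such that, for every learner $w$, every $u\ge0$ and uniformly random $c\in\{1,R\}^l$,*
$$\mathbb E\left[s(w)^2\,\mathbb 1_{[s(w)>u]}\right]\le Be^{-\eta^2u/4}.$$

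**Lemma 2.** *Suppose that $l\ge1/\epsilon$ and $\big||S|-l/2\big|\le\epsilon l$, and that the learners of a pool have heads $Z_t$ with $\sum_t|Z_t|^2\le\epsilon l^2$. Then there is a finite task, $\Lambda$-separated for $c$, on which every ensemble has a class $y$ with*
$$P_y(H_\alpha\ne y\mid h_c=y)\ge\epsilon/(11CM).$$

Draw $c$ uniformly. By Lemma 1 with $u=0$ and Markov's inequality, $\sum_ts(w^t)^2>\epsilon l^2$ has probability at most $nB/(\epsilon l^2)$. By Hoeffding's inequality, the condition on $|S|$ fails with probability at most $2e^{-2\epsilon^2l}\le1/(\epsilon^4l^2)$. The last quantity exceeds 1 when $l<1/\epsilon$.

Thus Lemma 2 applies except with probability at most $n(B/\epsilon+\epsilon^{-4})/l^2$. This proves the first assertion for sufficiently small $\delta$.

If $n<\delta l^2$, some preference has such a task, and no ensemble is $\Lambda$-faithful to that preference. Hence $n^*\ge\delta l^2$, and Proposition 1 gives the matching upper bound. □

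*Proof of Lemma 1.* Let $a=1-\max_kw_k$, so that $a\le1-\sum_kw_k^2=v(w)$. For an integer $h$ with $h_0\le h<l$, let $Z$ consist of the $h$ largest coordinates of $w$. The remaining coordinates are each at most $a/h\le1/h_0$, and their sum is at most $a$. Their squares therefore sum to at most $v(w)^2/h$.

The difference $w(S\setminus Z)-w(T\setminus Z)$ is the sum of these coordinates with independent random signs. Hoeffding's inequality gives
$$\Pr[s(w)>h]\le e^{-\eta^2h/2}.$$
This also holds trivially if $h\ge l$ or $v(w)=0$. Hence $\Pr[s(w)\ge k]\le e^{-\eta^2(k-1-h_0)/2}$ for every integer $k\ge1$. The lemma follows with
$$B=e^{\eta^2(h_0+1)/2}\sum_{k\ge1}k^2e^{-\eta^2k/4}.\qquad\square$$

*Proof of Lemma 2.* We construct test vectors, show that no ensemble passes nearly all tests of every class, and then turn the tests into a task.

**Step 1: the tests.** Let $N(i)$ be the set of classes $k\ne i$ that lie with $i$ in some head $Z_t$, and let $N[i]=N(i)\cup\{i\}$. Then

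$$\sum_i|N[i]|\le l+\epsilon l^2\le2\epsilon l^2. \tag{2}$$

Let $u^y(x)$ be the vector with entry $x$ at $y$ and 1 elsewhere. For $i\in S$, define two more vectors:

| | at $i$ | on $N(i)$ | elsewhere |
|---|---|---|---|
| $a^i$ | $K$ | $K/C$ | $1$ |
| $b^i$ | $1$ | $1/(2C)$ | $1$ |

For $j\in T$, obtain $a^{ij}$ from $a^i$ by overwriting entry $j$ with $\gamma K$. Obtain $b^{ij}$ from $b^i$ by overwriting entry $j$ with $C$.

Each class $y$ *owns* three distributions of test vectors.

- **(T1)** The single vector $u^y(C)$.
- **(T2)** The vector with entry $2C^2$ at $y$, entry $2C$ on a random set $J$, and 1 elsewhere. The set $J$ contains each $k\ne y$ independently with probability $\rho$.
- **(T3)** If $y\in S$, the vector $a^{yj}$ with $j$ uniform in $T$. If $y\in T$, the vector $b^{iy}$ with $i$ uniform in $S$.

All entries lie in $[1/M,M]$. In every test $p$, the owner $y$ satisfies $p_y\ge1$ and $c_yp_y>\Lambda c_kp_k$ for all $k\ne y$. Indeed, $p_y\ge Cp_k$ except when $p=a^{yk}$, and in that case $c_yp_y/(c_kp_k)=R/\gamma>\Lambda$.

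An ensemble *passes* a test if it predicts the owner. We claim that every ensemble fails with probability at least $\epsilon$ on one of these $3l$ distributions. In Steps 2–5, assume for a contradiction that all failure probabilities of $\alpha$ are below $\epsilon$.

**Step 2: sensitivity of the scores.** Define $L_{jk}=\sum_t\alpha_tw^t_jw^t_k$ for $j\ne k$, and $L_{jj}=0$. Put

$$L(j,X)=\sum_{k\in X}L_{jk},\qquad d_j=\sum_kL_{jk}=\sum_t\alpha_tw^t_j(1-w^t_j),\qquad d=\max_jd_j.$$

Every learner satisfies

$$f_{w,j}(p)-f_{w,j}(p')=\frac{\sum_{k\ne j}w_jw_k\,(p_jp'_k-p'_jp_k)}{\langle w,p\rangle\langle w,p'\rangle}.$$

For $p,p'\in[1/M,M]^l$, this gives

$$|F_j(p)-F_j(p')|\le M^4d_j. \tag{3}$$

If moreover $p$ and $p'$ differ only on a set $X$ with $j\notin X$, then

$$|F_j(p)-F_j(p')|\le M^4L(j,X). \tag{4}$$

For $x\ge2C$, the same identity gives

$$f_{w,j}(u^j(x))-f_{w,j}(u^j(C))\ge\frac{x-C}{xC}\,w_j(1-w_j)\ge\frac{w_j(1-w_j)}{2C}. \tag{5}$$

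If $d=0$, the prediction is the same on all tests, so some test (T1) fails. Hence $d>0$.

**Step 3: all classes are comparably sensitive.** Choose $j$ with $d_j=d$, and let $i\ne j$. Consider the distribution (T2) owned by $i$. Conditionally on $j\in J$, the mean of $L(j,J)$ is at most $\rho d$. Thus, with probability at least $\rho/2>\epsilon$, we have both $j\in J$ and $L(j,J)\le2\rho d$.

Some such test $p$ is passed, so $F_i(p)\ge F_j(p)$. The test $u^j(C)$ is also passed, so $F_j(u^j(C))\ge F_i(u^j(C))$. Using (3), and then comparing $p$ with $u^j(2C)$ by (4) and (5), we obtain

$$M^4d_i\ \ge\ F_i(p)-F_i(u^j(C))\ \ge\ F_j(p)-F_j(u^j(C))\ \ge\ \frac d{2C}-M^4(L_{ij}+2\rho d).$$

Since $L_{ij}\le d_i$ and $2\rho M^4=1/(4C)$, it follows that

$$d_i\ge\rho d\qquad\text{for every class }i. \tag{6}$$

**Step 4: what the tests (T3) require.** For $i\in S$ and $j\in T$, define

$$G_i=F_i(a^i)-F_i(b^i),\qquad G'_j=F_j(u^j(\gamma K))-F_j(u^j(C)),\qquad \Delta=\sum_{i\in S}G_i-\sum_{j\in T}G'_j.$$

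By (3), each $|G_i|$ and each $|G'_j|$ is at most $M^4d$.

If both $a^{ij}$ and $b^{ij}$ are passed, then
$$F_i(a^{ij})-F_i(b^{ij})\ge F_j(a^{ij})-F_j(b^{ij}).$$
By (4), the left side is within $2M^4L_{ij}$ of $G_i$, and the right side is within $2M^4L(j,N[i])$ of $G'_j$. Hence
$$G_i-G'_j\ge-4M^4L(j,N[i]).$$
We have $\sum_jL(j,N[i])\le|N[i]|\,d$. By (2), the sum of $G_i-G'_j$ over these pairs is therefore at least $-8\epsilon M^4dl^2$.

There are at most $2\epsilon|S||T|\le\epsilon l^2/2$ other pairs, and each contributes at least $-2M^4d$. Summing over all pairs gives

$$|T|\sum_{i\in S}G_i-|S|\sum_{j\in T}G'_j\ge-9\epsilon M^4dl^2 .$$

Replacing the factors $|S|$ and $|T|$ by $l/2$ changes the left side by at most $\epsilon M^4dl^2$. Thus

$$\tfrac l2\,\Delta\ge-10\epsilon M^4dl^2. \tag{7}$$

**Step 5: what one learner can supply.** Fix a learner $w$ of the pool with head $Z$. Let $g_i$ and $g'_j$ be defined like $G_i$ and $G'_j$, with $f_w$ in place of $F$. Put $\tau_S=w(S\setminus Z)$, $\tau_T=w(T\setminus Z)$ and $\tau=\tau_S+\tau_T$. We bound four kinds of terms.

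*(a) Let $i\in S\cap Z$.* If $w_i=0$, then $g_i=0$. Otherwise put $\nu=w(N(i))$ and $r=1-w_i-\nu$. Since $Z\subseteq N[i]$, we have $r\le\tau$ and $w_i+\nu\ge w(Z)$. Now $g_i=w_i(D_b-D_a)/(D_aD_b)$, where

$$D_a=w_i+\frac\nu C+\frac rK\in\left[\frac{w(Z)}C,\,1\right],\qquad D_b=w_i+\frac\nu{2C}+r\in\left[\frac1{2C},\,1\right].$$

Also $D_b-D_a\le r-\nu/(2C)\le2\tau-(1-w_i)/(2C)$. Hence

$$g_i\le4C^2\tau\,\frac{w_i}{w(Z)}-\frac{w_i(1-w_i)}{2C}.$$

*(b) Let $i\in S\setminus Z$.* All entries of $a^i$ are at least 1, so $g_i\le f_{w,i}(a^i)\le Kw_i$.

*(c) Let $j\in T\cap Z$.* By (5), $g'_j\ge w_j(1-w_j)/(2C)$.

*(d) Let $j\in T\setminus Z$.* Since $w_j\le1/h_0$ and $\gamma<2$,

$$g'_j\ge\frac{\gamma Kw_j}{1+\gamma K/h_0}-Cw_j\ge\left(\gamma-\frac{4K}{h_0}\right)Kw_j-Cw_j\ge(1+2\beta)Kw_j-Cw_j .$$

Adding the four bounds yields

$$\sum_{i\in S}g_i-\sum_{j\in T}g'_j\le(4C^2+C)\tau-\frac1{2C}\sum_{k\in Z}w_k(1-w_k)+K\tau_S-(1+2\beta)K\tau_T .$$

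Because $Z$ is a head,

$$K\tau_S-(1+2\beta)K\tau_T=(1+\beta)K(\tau_S-\tau_T)-\beta K\tau\le\frac{v(w)}{4C}-6C^2\tau .$$

The total coefficient of $\tau$ is thus at most $-C^2\le-1/(2C)$. Moreover, $\tau\ge\sum_{k\notin Z}w_k(1-w_k)$. Therefore

$$\sum_{i\in S}g_i-\sum_{j\in T}g'_j\le\frac{v(w)}{4C}-\frac{v(w)}{2C}=-\frac{v(w)}{4C}.$$

Sum this over the learners with weights $\alpha_t$. Since $\sum_t\alpha_tv(w^t)=\sum_kd_k$, inequality (6) gives

$$\tfrac l2\,\Delta\le-\frac l{8C}\sum_kd_k\le-\frac{\rho\,dl^2}{8C}=-\rho^2M^4dl^2=-11\epsilon M^4dl^2 .$$

As $d>0$, this contradicts (7). The claim of Step 1 is proved.

**Step 6: the task.** Let $m_k\le3lM$ be the sum, over the $3l$ test distributions, of the mean of entry $k$. Define the vector $z$ by $z_k=3M+1-m_k/l\in[1,4M]$.

Give each class $y$ a fourth distribution, concentrated on $z+4CMe_y$, where $e_y$ is the $y$-th unit vector. Its $y$-th entry is at least $C$ times every other entry.

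Let $\mu$ be the sum of all $4l$ distributions. For every $k$,

$$\sum_p\mu(p)\,p_k=l(3M+1)+4CM=:Q .$$

Take the support of $\mu$ as the instance space, and set $P_k(\{p\})=\mu(p)p_k/Q$. These are probability distributions, and the likelihood vector at $p$ is proportional to $p$. The task is therefore $\Lambda$-separated for $c$, and $h_c$ predicts the owner of each vector.

For every class $y$,
$$P_y(h_c=y)\le(3M+4M+4CM)/Q\le11CM/Q.$$
By the claim, and because the owner's entry is at least 1, every ensemble has a class $y$ with $P_y(H_\alpha\ne y,\ h_c=y)\ge\epsilon/Q$. Dividing the two bounds proves the lemma. □

#### 4.2.3. Proof of Proposition 3

*Proof.* Every ensemble has a member, so by decreasing $\delta$ we may assume that $l$ is large. Set

$$u=\frac4{\eta^2}\ln\left(2+\frac{8Bn}{\epsilon l^2}\right)=O\left(\ln(2+n/l^2)\right).$$

By Lemma 1 and Markov's inequality, with probability at least $3/4$ over $c$,
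$$\sum_ts(w^t)^2\,\mathbb 1_{[s(w^t)>u]}\le\epsilon l^2/2.$$
For large $l$, the condition $\big||S|-l/2\big|\le\epsilon l$ also has probability at least $3/4$. Fix any $c$ satisfying both.

If an ensemble has at most $\epsilon l^2/(2u^2)$ members, their values $s(w^t)^2$ sum to at most $\epsilon l^2$. Apply Lemma 2 to the pool consisting of these members alone. The ensemble differs from $h_c$ on a $\Lambda$-separated task, so it is not $\Lambda$-faithful. □

#### 4.2.4. Proof of Proposition 4

*Proof.* Necessarily $\kappa\ge1$. For small enough $\delta$, the statement is vacuous unless $l/\kappa\ge\max\{h_0,1/\epsilon\}$, so assume this inequality.

Every learner then has $w_k\le1/h_0$ for all $k$, as well as $\sum_kw_k^2\le\kappa/l$ and $v(w)\ge1/2$. By Hoeffding's inequality, the empty set is a head of $w$ except with probability $e^{-\eta^2l/(8\kappa)}$.

Lemma 2 therefore applies, with all heads empty, except with probability at most
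$$ne^{-\eta^2l/(8\kappa)}+2e^{-2\epsilon^2l}\le(n+2)e^{-\delta l/\kappa}.\qquad\square$$

#### 4.2.5. Proof of Proposition 5

*Proof.* We may assume that $l$ is large.

**Upper bound.** Let $\lambda=\sqrt\Lambda$, and fix an integer $k$ with $1-1/k\ge1/\lambda$. The pool contains the $l$ single-class learners $e_y$. For each $z\le k$, each $y\ne z$ and each integer power $\lambda^e\in[1,R]$, it also contains the learner supported on $\{y,z\}$ with $w_y/w_z=\lambda^e$. Its size is $O(l)$.

Given a task and a preference $c$, choose $z\le k$ with $c_zP_z(h_c=z)\le U_c(h_c)/k$. Round each $c_y$ down to an integer power $\hat c_y$ of $\lambda$. For every $y\ne z$, give weight $l$ to $e_y$, and weight 1 to the learner on $\{y,z\}$ with $w_y/w_z=\hat c_y$. Then

$$F_z(p)<l,\qquad F_y(p)=l+\frac{\hat c_yp_y}{\hat c_yp_y+p_z}\quad(y\ne z).$$

The ensemble predicts a maximizer of $\hat c_yp_y$ among $y\ne z$. It loses at most a factor $\lambda$ wherever $h_c\ne z$. Hence
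$$U_c(H_\alpha)\ge(1-1/k)\,U_c(h_c)/\lambda\ge U_c(h_c)/\Lambda.$$

**Lower bound.** Fix $\theta\in(0,1)$ with $1+2\theta R<(1-\theta)R/\Lambda$, and let $g=\lceil2/\theta\rceil$. Split the classes into $r=\lfloor l/g\rfloor$ groups, each of size between $g$ and $2g$.

The task has instances $x_1,\dots,x_r$. A class in group $i$ puts mass $1-\theta$ on $x_i$ and spreads the rest evenly over the other instances. Independently in each group, give importance $R$ to one uniformly random class and importance 1 to the others. Then $U_c(h_c)\ge(1-\theta)Rr$.

For an ensemble, call the class of group $i$ with the highest score at $x_i$ the *leader* of that group, with ties going to the smallest index. If the leader is not the important class, then $x_i$ contributes at most $1+\theta R$ to $U_c(H_\alpha)$. In any case it contributes at most $R$. Thus, if at most $\theta r$ leaders are important,
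$$U_c(H_\alpha)\le(1+2\theta R)\,r<U_c(h_c)/\Lambda.$$
By Hoeffding's inequality, a fixed list of leaders contains more than $\theta r$ important classes with probability at most $e^{-\theta^2r/2}$.

The list of leaders is determined by the truth values of at most $gl$ homogeneous linear inequalities in $\alpha\in\mathbb R^n$. Homogeneous halfspaces in $\mathbb R^n$ have VC dimension $n$. By Sauer's lemma [12], there are therefore at most $(egl/n)^n$ lists when $n\le gl$.

To serve every preference, the pool must thus satisfy $n>gl$ or $n\ln(egl/n)\ge\theta^2r/2$. Since $x\ln(eg/x)\to0$ as $x\to0$, either case gives $n=\Omega(l)$. □

## 5. Conclusion

We studied how many ideal rebalanced learners soft voting needs in order to replace retraining. For class importances in $[1,R]$, one learner guarantees a factor $R$ at every instance, while every fixed factor strictly between 1 and $R$ needs $\Theta(l^2)$. Pairwise training attains this order with unweighted selection. With weighted voting, approximating only the overall weighted accuracy needs $\Theta(l)$ learners.

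The bounds are specific to averaging exact posteriors. They do not cover combiners that rescale the outputs, or diversity caused by estimation error. The optimal dependence on $R$ and $\Lambda$ remains open, as does the tightness of Proposition 3 for pools of superquadratic size.
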